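# Fastest-mixing birth-and-death chains without monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\pi$ be a positive distribution on the path $\{0,\dots,n\}$. Call a birth-and-death chain with stationary distribution $\pi$ and initial state $0$ *fastest-mixing* if, at every time and in every convex divergence, it is at least as close to $\pi$ as every other such chain. We prove that a fastest-mixing chain exists if and only if $\pi$ is log-concave. It is then unique, and its birth probabilities are $\pi_{i+1}/(\pi_i+\pi_{i+1})$. Fill and Kahn proved optimality of this chain when $\pi$ is uniform; for other log-concave $\pi$ they proved it only against stochastically monotone competitors, and for three distances. Our tool is a comparison inequality for powers of a kernel in which a parity condition takes the place of monotonicity.

For log-concave $\pi$ we also show that the same kernel is optimal at every time in the worst case over initial states:

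(i) in separation, $L^2$-distance and $L^\infty$-distance, and

(ii) in every convex divergence, including total variation, if $\pi$ is monotone or symmetric.

## 1. Introduction and summary.

Boyd, Diaconis and Xiao [4] asked how to choose a reversible Markov chain on a given graph so that it approaches a given distribution $\pi$ as quickly as possible. They measured speed by the second-largest eigenvalue modulus (SLEM). For the path $\mathcal X=\{0,\dots,n\}$ with uniform $\pi$, Boyd, Diaconis, Sun and Xiao [3] showed that the answer is simple random walk with holding at the two ends.

The SLEM describes only the limit of large time. Prompted by a question of Diaconis, Fill and Kahn [6] looked for a chain on the path that is best at *each* time. Their candidate is the matrix $K_\pi$ with death, holding and birth entries

$$
q_i=\frac{\pi_{i-1}}{\pi_{i-1}+\pi_i},\qquad
r_i=\frac{\pi_i^2-\pi_{i-1}\pi_{i+1}}{(\pi_{i-1}+\pi_i)(\pi_i+\pi_{i+1})},\qquad
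p_i=\frac{\pi_{i+1}}{\pi_i+\pi_{i+1}},
\tag{1.1}
$$

where $\pi_{-1}=\pi_{n+1}=0$. This is a Markov kernel exactly when $\pi$ is log-concave. For chains started at $0$ they obtained two results.

- If $\pi$ is **uniform**, the time-$t$ law of any birth-and-death chain with stationary distribution $\pi$ majorizes that of the $K_\pi$-chain [6, Theorem 4.3].
- If $\pi$ is log-concave, $K_\pi$ is best in total variation (TV), separation and $L^2$ among **stochastically monotone** birth-and-death kernels [6, Theorem 5.1 and Corollary 3.3].

More recently, Jafarizadeh [9, Section 6.1] arrived at the same kernel by minimizing the SLEM for nonuniform $\pi$. We know of no earlier result that gives optimality at finite times when $\pi$ is not uniform and the competitors need not be monotone.

In this paper we remove both restrictions. For every log-concave $\pi$, every birth-and-death kernel $K$ with stationary distribution $\pi$, every time $t$ and every convex function $\phi$, we show that

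$$
\sum_i\pi_i\,\phi\!\left(\frac{K_\pi^t(0,i)}{\pi_i}\right)\le
\sum_i\pi_i\,\phi\!\left(\frac{K^t(0,i)}{\pi_i}\right).
\tag{1.2}
$$

Hence $K_\pi$ simultaneously minimizes TV, separation, all $L^p$-distances, Hellinger distance and both Kullback–Leibler divergences. We also show that when $\pi$ is not log-concave, no birth-and-death kernel can play the role of $K_\pi$ in (1.2).

In Section 2 we prove the comparison inequality on which the paper rests (Proposition 2.1). The argument of [6] for uniform $\pi$ uses two facts about $K^2$, and both fail for general log-concave $\pi$ (Remark 2.2). We instead expand $K^t$ as a sum over walks, and bound each term using Hunter's theorem [8] on complete homogeneous symmetric polynomials.

In Section 3 we give a criterion for majorization relative to $\pi$. In Section 4 we combine it with the comparison inequality to prove (1.2) and uniqueness of the optimal kernel (Theorem 4.1). That theorem also allows other initial distributions, and it gives a lower bound on the distance from stationarity for arbitrary $\pi$.

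In Section 5 we prove that log-concavity is necessary (Theorem 5.1).

In Section 6 we turn to the worst case over initial states (Theorem 6.1), which was treated for uniform $\pi$ in [6, Remark 4.10].

## 2. Comparison inequalities with a parity condition.

In this section we compare powers of an arbitrary birth-and-death kernel with powers of $K_\pi$. Fix $n\ge1$ and a probability mass function (p.m.f.) $\pi>0$ on $\mathcal X$, not necessarily log-concave. Write

$$
\langle f,g\rangle:=\sum_i\pi_if(i)g(i),\qquad f_\ell:=\mathbf 1_{\{0,\dots,\ell\}},\qquad H_\ell:=\pi_0+\dots+\pi_\ell .
$$

We call $\{i,i+1\}$ *edge $i$*, and let $\mathcal E:=\{0,\dots,n-1\}$ be the set of edges. All congruences are modulo $2$.

Let $\mathcal B$ be the class of all birth-and-death kernels on $\mathcal X$ for which $\pi$ is stationary. Neither irreducibility nor aperiodicity is required. If $K\in\mathcal B$ has death, holding and birth probabilities $(q_i,r_i,p_i)$, stationarity balances the flow across each edge, so we may define *weights*

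$$
w_i:=\pi_ip_i=\pi_{i+1}q_{i+1}\qquad(i\in\mathcal E).
\tag{2.1}
$$

As in [6, Section 6], this identifies $\mathcal B$ with the set of vectors $w\ge0$ such that

$$
w_{i-1}+w_i\le\pi_i\qquad(i\in\mathcal X),\qquad\text{where } w_{-1}=w_n=0.
\tag{2.2}
$$

Even without (2.2), a vector $w$ defines through (2.1) a tridiagonal matrix with unit row sums that is self-adjoint for $\langle\cdot,\cdot\rangle$. The matrix $K_\pi$ corresponds to the weights

$$
c_i:=\frac{\pi_i\pi_{i+1}}{\pi_i+\pi_{i+1}}.
$$

We measure a general $K$ against $K_\pi$ by

$$
x_i:=w_i/c_i=p_i+q_{i+1},\qquad y_i:=1-x_i .
$$

A kernel $K\in\mathcal B$ is stochastically monotone when all $y_i\ge0$, and only then [6, (4.1)]. We shall use only that $y_i\le1$.

A *walk of size $\nu$ from $\ell$ to $m$* is a sequence $\gamma=(\gamma_1,\dots,\gamma_\nu)$ in $\mathcal E$ with $\gamma_1=\ell$, $\gamma_\nu=m$ and $|\gamma_{j+1}-\gamma_j|=1$ for $j<\nu$. Here is the section's main result.

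**Proposition 2.1 (Parity comparison inequality).** *Let $K\in\mathcal B$, $t\ge0$ and $\ell,m\in\mathcal E$. If $t+\ell+m$ is even, then*

$$
\langle K_\pi^tf_\ell,f_m\rangle\le\langle K^tf_\ell,f_m\rangle .
\tag{2.3}
$$

*The inequality is strict if and only if some walk from $\ell$ to $m$ of size at most $t$ visits an edge $i$ with $x_i\ne1$.*

**Remark 2.2.** (a) For uniform $\pi$ and $\ell=0$, inequality (2.3) is Lemma 4.9 of [6]. The proof there uses that $K^2$ is monotone and that, for $t=2$, (2.3) holds for *all* $\ell$ and $m$.

(b) Neither fact extends to log-concave $\pi$. Take $\pi=(1,2,1)/4$, and let $K$ have $p_0=q_2=1$ and $p_1=q_1=1/2$. Then $K^2f_0=(1/2,0,1/2)$, so $K^2$ is not monotone. Moreover,

$$
\langle K^2f_0,f_1\rangle=\tfrac18<\tfrac7{36}=\langle K_\pi^2f_0,f_1\rangle .
$$

In particular, the parity condition cannot be dropped.

We derive Proposition 2.1 from an exact expansion (Lemma 2.4) and a polynomial inequality (Lemma 2.5).

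### 2.1. An expansion over walks.

For a function $u$ on $\mathcal X$, define a row vector $b_u$ indexed by $\mathcal E$ by

$$
b_u(i):=c_i\,[u(i)-u(i+1)].
$$

Let $D:=\operatorname{diag}(x_i)$. Let $C$ be the $\mathcal E\times\mathcal E$ matrix whose only nonzero entries are

$$
C(i-1,i):=c_i/\pi_i,\qquad C(i+1,i):=c_i/\pi_{i+1},
$$

whenever both indices lie in $\mathcal E$. Thus $C$ depends only on $\pi$, and $C(i,j)>0$ exactly when $|i-j|=1$.

**Lemma 2.3.** *Let $K$ be the matrix defined by any weights $w$. For every $u$ and every $m\in\mathcal E$,*

$$
\langle Ku,f_m\rangle=\langle u,f_m\rangle-(b_uD)(m),\qquad b_{Ku}=b_u\,(I-D+DC).
\tag{2.4}
$$

*In particular, $b_{K_\pi u}=b_uC$.*

*Proof.* We have

$$
\pi_i\,(Ku-u)(i)=w_i[u(i+1)-u(i)]-w_{i-1}[u(i)-u(i-1)].
$$

Summing over $i\le m$ gives the first identity.

Next put $z_u(m):=\langle u,f_m\rangle-\langle u,1\rangle H_m$ for $m\in\mathcal E$, and $z_u(-1)=z_u(n):=0$. Then $u(i)-\langle u,1\rangle=[z_u(i)-z_u(i-1)]/\pi_i$. Since $c_i/\pi_i+c_i/\pi_{i+1}=1$, it follows that

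$$
b_u(i)=z_u(i)-\frac{c_i}{\pi_i}z_u(i-1)-\frac{c_i}{\pi_{i+1}}z_u(i+1),
$$

that is, $b_u=z_u(I-C)$. Because $\langle Ku,1\rangle=\langle u,1\rangle$, the first identity says that $z_{Ku}=z_u-b_uD$. Multiplying on the right by $I-C$ gives the second. ∎

For $\mathbf y\in\mathbb R^\nu$, let $h_d(\mathbf y)$ be the sum of all monomials of degree $d$ in the coordinates of $\mathbf y$, with $h_0=1$. Define

$$
P(\mathbf y):=\prod_{j=1}^\nu(1-\mathbf y_j),\qquad F_N(\mathbf y):=P(\mathbf y)\sum_{d=0}^Nh_d(\mathbf y).
$$

For a walk $\gamma$ of size $\nu$, put $C(\gamma):=\prod_{j<\nu}C(\gamma_j,\gamma_{j+1})>0$.

**Lemma 2.4.** *For any weights $w$, any $t\ge0$ and any $\ell,m\in\mathcal E$,*

$$
\langle K^tf_\ell,f_m\rangle=H_{\min(\ell,m)}-c_\ell\sum_{\nu=1}^t\ \sum_\gamma C(\gamma)\,F_{t-\nu}(y_{\gamma_1},\dots,y_{\gamma_\nu}),
\tag{2.5}
$$

*where the inner sum is over walks of size $\nu$ from $\ell$ to $m$.*

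*Proof.* Let $Y:=I-D$. The vector $b_{f_\ell}$ equals $c_\ell$ at $\ell$ and vanishes elsewhere. Iterating (2.4) therefore gives

$$
\langle K^tf_\ell,f_m\rangle=H_{\min(\ell,m)}-c_\ell\sum_{s=0}^{t-1}\bigl[(Y+DC)^sD\bigr](\ell,m).
$$

Multiply out each power, and group the terms containing exactly $\nu-1$ factors $DC$:

$$
\sum_{s=0}^{t-1}(Y+DC)^sD=\sum_{\nu=1}^t\ \sum_{\substack{a_1,\dots,a_\nu\ge0\\a_1+\dots+a_\nu\le t-\nu}}(Y^{a_1}D)\,C\,(Y^{a_2}D)\,C\cdots C\,(Y^{a_\nu}D).
$$

The $(\ell,m)$ entry of a summand is $\sum_\gamma C(\gamma)\prod_j y_{\gamma_j}^{a_j}(1-y_{\gamma_j})$. Summing over $a_1,\dots,a_\nu$ yields (2.5). ∎

### 2.2. A polynomial inequality.

If all coordinates of $\mathbf y$ lie in $[0,1)$, then $F_N(\mathbf y)$ is the probability that a sum of independent geometric random variables is at most $N$. So in the monotone case $F_N\le1$ for every $N$. The next lemma shows that, for odd $N$, this bound persists when some coordinates are negative.

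**Lemma 2.5.** *If $N$ is odd and $\mathbf y\in(-\infty,1]^\nu$, then $F_N(\mathbf y)\le1$, with equality if and only if $\mathbf y=0$.*

*Proof.* Clearly $F_N(0)=1$, and $F_N(\mathbf y)=0$ if some coordinate equals $1$. Assume that all coordinates are less than $1$. For now let $N\ge0$ have either parity.

Write $\partial_j$ for the derivative in $\mathbf y_j$. Differentiating $\sum_dh_d\,\zeta^d=\prod_j(1-\zeta\mathbf y_j)^{-1}$ and comparing coefficients gives

$$
\partial_jh_{d+1}-\mathbf y_j\,\partial_jh_d=h_d .
$$

Sum this over $0\le d\le N$. With $G:=\sum_{d\le N}h_d$, the result is $(1-\mathbf y_j)\partial_jG-G=-\partial_jh_{N+1}$. Since $F_N=PG$, this means that

$$
(1-\mathbf y_j)\,\partial_jF_N=-P\,\partial_jh_{N+1}.
$$

Multiply by $\mathbf y_j$ and sum over $j$. Euler's identity for homogeneous functions gives

$$
\sum_j\mathbf y_j(1-\mathbf y_j)\,\partial_jF_N=-(N+1)\,P\,h_{N+1}.
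\tag{2.6}
$$

Now join $0$ to $\mathbf y$ by the curve

$$
\mathbf y_j(s):=\frac{s\,\mathbf y_j}{1-\mathbf y_j+s\,\mathbf y_j},\qquad0\le s\le1 .
$$

The denominator equals $(1-s)(1-\mathbf y_j)+s$ and so is positive. Direct calculation shows that $\mathbf y_j(s)<1$ and $s\,\mathbf y_j'(s)=\mathbf y_j(s)[1-\mathbf y_j(s)]$. Hence (2.6) integrates to

$$
1-F_N(\mathbf y)=(N+1)\int_0^1P(\mathbf y(s))\,h_{N+1}(\mathbf y(s))\,\frac{ds}{s}.
\tag{2.7}
$$

The integrand is bounded, because $\mathbf y(s)=O(s)$.

Hunter's theorem [8] states that $h_d(\mathbf y)>0$ for even $d$ and real $\mathbf y\ne0$. (A known short proof [2, Section 4.3] is the identity $d!\,h_d(\mathbf y)=\mathbf E(\sum_j\mathbf y_j\xi_j)^d$, where the $\xi_j$ are independent standard exponential variables.) So if $N$ is odd and $\mathbf y\ne0$, the integrand in (2.7) is positive on $(0,1]$. ∎

*Proof of Proposition 2.1.* Apply (2.5) to $K$ and to $K_\pi$, for which all $y_i=0$. Subtracting,

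$$
\langle K^tf_\ell,f_m\rangle-\langle K_\pi^tf_\ell,f_m\rangle
=c_\ell\sum_{\nu=1}^t\sum_\gamma C(\gamma)\bigl[1-F_{t-\nu}(y_{\gamma_1},\dots,y_{\gamma_\nu})\bigr].
$$

A walk from $\ell$ to $m$ has size $\nu\equiv\ell+m+1$, so $t-\nu$ is odd in every term. Both assertions now follow from Lemma 2.5. ∎

## 3. Majorization relative to $\pi$.

In this section we explain how inequalities between distribution functions, even at only some states, control distances from $\pi$. The *density* of a p.m.f. $\rho$ is the function $\rho/\pi$. For convex $\phi:\mathbb R\to\mathbb R$, define the divergence

$$
d_\phi(\rho):=\sum_i\pi_i\,\phi(\rho_i/\pi_i).
$$

**Definition 3.1.** We say that $\rho$ *$\pi$-majorizes* $\sigma$, and write $\rho\succ_\pi\sigma$, if $d_\phi(\rho)\ge d_\phi(\sigma)$ for every convex $\phi$.

This standard ordering is also called $d$-majorization [12]. For uniform $\pi$ it is ordinary majorization, by the Hardy–Littlewood–Pólya theorem [10]. The following criterion comes from the classical summation-by-parts proof of that theorem. What matters for us is that nothing is required at edges across which $\sigma/\pi$ is constant.

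**Proposition 3.2.** *Let $\rho$ and $\sigma$ be p.m.f.'s with densities $u$ and $v$. Suppose that $v$ is nonincreasing, and that*

$$
\langle u,f_m\rangle\ge\langle v,f_m\rangle\quad\text{for every }m\in\mathcal E\text{ with }v(m)>v(m+1).
$$

*Then $\rho\succ_\pi\sigma$. If $\rho\ne\sigma$ and $\phi$ is strictly convex, then $d_\phi(\rho)>d_\phi(\sigma)$.*

*Proof.* Let $g(i)$ be the right derivative of $\phi$ at $v(i)$. By convexity, and then summation by parts using $\langle u-v,1\rangle=0$,

$$
d_\phi(\rho)-d_\phi(\sigma)\ge\langle u-v,g\rangle=\sum_{m\in\mathcal E}[g(m)-g(m+1)]\,\langle u-v,f_m\rangle .
$$

If $v(m)=v(m+1)$, the $m$th term vanishes. Otherwise both of its factors are nonnegative. The first inequality is strict if $\phi$ is strictly convex and $u\ne v$. ∎

We also record two consequences of the definition.

**Lemma 3.3.** *Suppose that $\rho\succ_\pi\sigma$, and let $u$ and $v$ be the respective densities.*

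(a) *We have $\max u\ge\max v$. If $\rho$ and $\sigma$ both vanish outside a set $A$, then $\min_Au\le\min_Av$.*

(b) *If $B$ is a set such that, for some $a$, we have $u\ge a$ on $B$ and $u\le a$ off $B$, then $\rho(B)\ge\sigma(B)$.*

*Proof.* For (a), use $\phi(s)=(s-\max u)_+$ and $\phi(s)=(\min_Au-s)_+$. In the second case the contributions of the states outside $A$ cancel. For (b), use $\phi(s)=(s-a)_+$ to obtain

$$
\rho(B)-a\pi(B)=d_\phi(\rho)\ge d_\phi(\sigma)\ge\sigma(B)-a\pi(B).\qquad∎
$$

**Example 3.4.** If $\rho\succ_\pi\sigma$, then $\sigma$ is at least as close to $\pi$ as $\rho$ is in each of the senses considered in [6, Example 3.8].

(i) For $L^p(\pi)$-distance with $1\le p<\infty$, and hence for TV, take $\phi(s)=|s-1|^p$.

(ii) For separation, $1-\min(\rho/\pi)$, and $L^\infty$-distance, $\max|\rho/\pi-1|$, use Lemma 3.3(a) with $A=\mathcal X$.

(iii) For Hellinger distance and the two Kullback–Leibler divergences, use $\frac12(\sqrt s-1)^2$, $s\ln s$ and $-\ln s$. On $[0,\infty)$ each of these is an increasing limit of maxima of finitely many affine functions.

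## 4. Fastest mixing among all birth-and-death chains.

We now prove the main theorem. Call a p.m.f. a *staircase of parity $\epsilon\in\{0,1\}$* if its density is nonincreasing and is constant across every edge $i\not\equiv\epsilon$. Examples are the point mass $\delta_0$ and, more generally, $\pi$ conditioned on any interval $\{0,\dots,\ell\}$.

**Theorem 4.1.** *Let $\pi>0$ be any p.m.f. on $\mathcal X$, let $K\in\mathcal B$, and let $\mu$ be a staircase. Put $\rho_t:=\mu K^t$ and $\sigma_t:=\mu K_\pi^t$.*

(a) *For every $t\ge0$, $\sigma_t$ is a p.m.f. and*

$$
\rho_t\succ_\pi\sigma_t .
$$

*In particular, if $\pi$ is log-concave, then $K_\pi$ belongs to $\mathcal B$ and minimizes over $\mathcal B$, at every time, every divergence $d_\phi$ and every distance in Example 3.4.*

(b) *Suppose that $\mu=\delta_0$ and $K\ne K_\pi$, and let $k$ be the first edge with $x_k\ne1$. Then $\rho_t=\sigma_t$ for $t\le k$, while $d_\phi(\rho_t)>d_\phi(\sigma_t)$ for every $t>k$ and every strictly convex $\phi$.*

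By self-adjointness, the densities of $\rho_t$ and $\sigma_t$ are

$$
u_t:=K^tv_0\quad\text{and}\quad v_t:=K_\pi^tv_0,\qquad\text{where }v_0:=\mu/\pi .
$$

We first describe $v_t$. For uniform $\pi$ and $\mu=\delta_0$, its staircase shape was observed in [6, Lemma 4.4].

**Lemma 4.2.** *If $\mu$ is a staircase of parity $\epsilon$, then $\sigma_t$ is a p.m.f. and a staircase of parity $t+\epsilon$. The function $v_{t+1}$ is obtained by replacing the two values of $v_t$ on each edge $i\equiv t+\epsilon$ by their $\pi$-weighted average.*

*Proof.* By Lemma 2.3, $b_{v_t}=b_{v_0}C^t$. This vector is nonnegative and vanishes at edges $i\not\equiv t+\epsilon$. So $v_t$ is nonincreasing and is constant across those edges.

Let $i\equiv t+\epsilon$ be an edge. Then $v_t(i-1)=v_t(i)$ and $v_t(i+1)=v_t(i+2)$ whenever these states exist, so (1.1) gives

$$
v_{t+1}(i)=v_{t+1}(i+1)=\frac{\pi_iv_t(i)+\pi_{i+1}v_t(i+1)}{\pi_i+\pi_{i+1}} .
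$$

A state lying on no such edge is an endpoint whose value agrees with its neighbor's, so its value is unchanged. By induction, each $v_t$ is nonnegative and has $\pi$-mean $1$. ∎

*Proof of Theorem 4.1.* (a) Let $\mu$ have parity $\epsilon$. We can write $v_0=a+\sum_{\ell\equiv\epsilon}a_\ell f_\ell$, with $a$ constant and all $a_\ell\ge0$. Both $K$ and $K_\pi$ fix constants. So Proposition 2.1 gives

$$
\langle u_t,f_m\rangle\ge\langle v_t,f_m\rangle\qquad\text{for every edge }m\equiv t+\epsilon .
$$

By Lemma 4.2, $v_t$ is nonincreasing and can drop only at such edges. Proposition 3.2 now applies.

(b) If $t\le k$, a walk from $0$ of size at most $t$ visits only edges $i<k$. By (2.5), $\rho_t$ and $\sigma_t$ then have the same distribution function.

If $t>k$, the walk $(0,1,\dots,k,\dots,1,0)$ has size $2k+1\le2t$. The strict case of Proposition 2.1 gives

$$
\langle u_t,u_t\rangle=\pi_0^{-2}\langle K^{2t}f_0,f_0\rangle>\pi_0^{-2}\langle K_\pi^{2t}f_0,f_0\rangle=\langle v_t,v_t\rangle .
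$$

Hence $\rho_t\ne\sigma_t$, and the strict case of Proposition 3.2 finishes the proof. ∎

**Example 4.3.** (a) For uniform $\pi$ and $\mu=\delta_0$, Theorem 4.1(a) reduces to [6, Theorem 4.3].

(b) If $\pi_i\propto\theta^i$, the best kernel in $\mathcal B$ is the biased random walk that steps up with probability $\theta/(1+\theta)$ and holds only at the endpoints.

(c) If $\pi$ is Binomial$(n,1/2)$, the best kernel in $\mathcal B$ is the Ehrenfest kernel $(q_i,r_i,p_i)=(i,\,1,\,n-i)/(n+1)$.

**Remark 4.4.** (a) The definition of $K_\pi$ is unaffected by reversing the path. So $K_\pi$ is also optimal from state $n$.

(b) The result for $\mu=\delta_0$ extends to positive log-concave p.m.f.'s on $\{0,1,2,\dots\}$, such as the Poisson. Given $t$, restrict $\pi$ and the weights to $\{0,\dots,t+1\}$ and renormalize. This leaves both time-$t$ laws unchanged, and the normalizing constant can be absorbed into $\phi$.

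(c) It is not enough for $\mu/\pi$ to be nonincreasing. Let $n=2$, let $\pi$ be uniform and let $\mu=(2,1,0)/3$. The kernel with $p_0=2/3$ and $p_1=1/3$ sends $\mu$ to $(4,4,1)/9$, which does not majorize $\mu K_\pi=(3,2,1)/6$.

## 5. Necessity of log-concavity.

In this section we determine for which $\pi$ a single kernel is best at all times. Call $K\in\mathcal B$ *fastest-mixing* if

$$
\delta_0L^t\succ_\pi\delta_0K^t\qquad\text{for all }L\in\mathcal B\text{ and all }t\ge0.
\tag{5.1}
$$

**Theorem 5.1.** *A fastest-mixing kernel exists if and only if $\pi$ is log-concave, and in that case $K_\pi$ is the only one.*

Sufficiency is Theorem 4.1(a). For the rest, it is enough to show that a fastest-mixing $K$ must equal $K_\pi$, since $K_\pi\in\mathcal B$ forces log-concavity. We first locate the only way in which this could fail.

**Lemma 5.2.** *Suppose that $K\ne K_\pi$ is fastest-mixing, and let $k$ be the first edge with $x_k\ne1$. Then $k$ is odd, $0<x_k<1$, and*

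$$
\pi_0=\dots=\pi_k,\qquad w_0=\dots=w_k=\pi_0/2 .
$$

*Proof.* *Step 1: $k\ge1$ and $x_k<1$.* Suppose that $k=0$ or $x_k>1$. Then the weights $(c_0,\dots,c_k,0,\dots,0)$ satisfy (2.2). In the first case this is because $c_0<\min(\pi_0,\pi_1)$, and in the second it is because these weights are bounded by $w$. By Theorem 4.1(b), the corresponding kernel $L$ satisfies $\delta_0L^{k+1}=\delta_0K_\pi^{k+1}$, and this law is strictly closer to $\pi$ in $L^2$ than $\delta_0K^{k+1}$ is. That contradicts (5.1).

*Step 2: a local maximum.* Let $W$ be the polytope of vectors $(w'_0,\dots,w'_k)\ge0$ that satisfy (2.2) when extended by zeros. It contains $\bar w:=(w_0,\dots,w_k)$. We claim that $\bar w$ is a local maximizer of $w_0'\cdots w_k'$ on $W$.

Let $u_t$ be the density of $\delta_0K^t$, and put $a:=u_k(k)>0$. By Theorem 4.1(b) and Lemma 4.2, $u_k$ is nonincreasing and $u_k(k-1)=a$. Also $u_k$ vanishes beyond $k$. Since $u_{k+1}=Ku_k$,

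$$
u_{k+1}(i)\ge a\quad(i<k),\qquad u_{k+1}(k)=(1-p_k)a,\qquad u_{k+1}(k+1)=q_{k+1}a .
$$

Because $p_k+q_{k+1}=x_k<1$, the minimum of $u_{k+1}$ over $A:=\{0,\dots,k+1\}$ is attained only at $k+1$.

For any kernel in $\mathcal B$, the law at time $k+1$ is supported in $A$, depends only on the weights of edges $0,\dots,k$, and is continuous in them. So for $w'\in W$ near $\bar w$, the minimum of its density over $A$ is still attained at $k+1$. There the density equals

$$
\frac{w_0'\cdots w_k'}{\pi_0\cdots\pi_{k+1}} .
$$

The claim now follows from (5.1) and Lemma 3.3(a). It implies that $w_k>0$: otherwise, as $w_{k-1}=c_{k-1}<\pi_k$, we could increase the product by increasing $w_k$.

*Step 3: Lagrange multipliers.* The constraints defining $W$ are linear. So the Karush–Kuhn–Tucker conditions hold for $\sum_i\ln w_i'$ at $\bar w$. They give multipliers $\lambda_0,\dots,\lambda_{k+1}\ge0$ for the constraints (2.2), vanishing where the constraint is slack, such that

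$$
1/w_i=\lambda_i+\lambda_{i+1}\qquad(0\le i\le k).
$$

Since $w_0=c_0<\pi_0$ and $w_k<c_k<\pi_{k+1}$, we have $\lambda_0=\lambda_{k+1}=0$. For $1\le i\le k$ we have $\lambda_ir_i=0$.

For $i<k$ we know that $1/w_i=1/\pi_i+1/\pi_{i+1}$. By induction,

$$
\lambda_i=\frac1{\pi_i}-\frac{(-1)^i}{\pi_0}\qquad(0\le i\le k).
\tag{5.2}
$$

Now $\lambda_k=1/w_k>1/\pi_k$. Hence $k$ is odd and $1/w_k=1/\pi_k+1/\pi_0$.

Define $\tilde\pi_i:=\pi_i$ for $i\le k$ and $\tilde\pi_{k+1}:=\pi_0$. Then $1/w_i=1/\tilde\pi_i+1/\tilde\pi_{i+1}$ for all $0\le i\le k$. As in (1.1), $r_i$ therefore has the sign of $\tilde\pi_i^2-\tilde\pi_{i-1}\tilde\pi_{i+1}$ for $1\le i\le k$. So $\tilde\pi$ is log-concave. Both its end values are $\pi_0$, and hence $\tilde\pi\ge\pi_0$ throughout.

If $\max\tilde\pi>\pi_0$, let $i$ be the first index attaining the maximum. Then $1\le i\le k$ and $r_i>0$, so $\lambda_i=0$. By (5.2) this forces $\pi_i=\pi_0$, a contradiction. Thus $\tilde\pi$ is constant, and the lemma follows. ∎

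*Proof of Theorem 5.1.* Suppose that $K\ne K_\pi$ is fastest-mixing, and let $k$ be as in Lemma 5.2. For small $\eta\ge0$, let $L_\eta\in\mathcal B$ have weights

$$
[1+(-1)^i\eta]\,\pi_0/2\quad(i\le k),\qquad 0\quad(i>k).
$$

Put $B:=\{0,\dots,k-1\}$ and $\rho^\eta:=\delta_0L_\eta^{k+2}$. We obtain two incompatible estimates for $\rho^\eta(B)$.

For $L_0$, the matrix $I-D+DC$ of Lemma 2.3 has nonnegative entries. Since $0<x_k<1$, its entries are positive along each of the $k+2$ steps

$$
0\to1\to\dots\to k\to k\to k-1 .
$$

By (2.4), the density of $\rho^0$ is therefore nonincreasing and drops strictly across edge $k-1$. By continuity, for small $\eta$ the density of $\rho^\eta$ is larger at every point of $B$ than at every point outside $B$. So (5.1) and Lemma 3.3(b) give

$$
\rho^\eta(B)\ge(\delta_0K^{k+2})(B).
\tag{5.3}
$$

Now compute $\rho^\eta(B)=\pi_0^{-1}\langle L_\eta^{k+2}f_0,f_{k-1}\rangle$ from (2.5). The walks that occur have size $k$ or $k+2$, and none goes beyond edge $k$. In particular, equality holds in (5.3) at $\eta=0$.

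The single walk of size $k$ visits only edges with $y_i=\mp\eta$. By (2.7), its factor $F_2$ is $1+O(\eta^3)$.

A walk of size $k+2$ has $(k+3)/2$ even entries and $(k+1)/2$ odd entries. Its factor $F_0$ is therefore a positive constant times

$$
(1+\eta)^{(k+3)/2}(1-\eta)^{(k+1)/2}=1+\eta+O(\eta^2).
$$

At least one such walk exists, namely $(0,\dots,k,k-1)$. Hence $\rho^\eta(B)$ has a strictly negative derivative at $\eta=0$, which contradicts (5.3). ∎

**Remark 5.3.** (a) The proof used (5.1) only at times $k+1$ and $k+2$. So if $\pi$ is not log-concave, every kernel in $\mathcal B$ is strictly beaten, in some divergence, at some time $t\le n+1$.

(b) For arbitrary $\pi$ there is still an explicit kernel that loses at most about a factor of $2$ in time. The matrix $L:=(I+K_\pi)/2$ always belongs to $\mathcal B$. Its law at time $t$ is the mixture of the laws $\sigma_j=\delta_0K_\pi^j$ with Binomial$(t,1/2)$ weights. By Lemma 4.2, the TV distance from $\sigma_j$ to $\pi$ is nonincreasing in $j$. So Theorem 4.1(a) gives, for all $K\in\mathcal B$ and all $s$ and $t$,

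$$
\|\delta_0L^t-\pi\|_{\rm TV}\le\|\delta_0K^s-\pi\|_{\rm TV}+\mathbf P\bigl(\mathrm{Binomial}(t,1/2)<s\bigr).
$$

## 6. The worst case over initial states.

In this section $\pi$ is log-concave, so the ratios $\theta_i:=\pi_{i+1}/\pi_i$ are nonincreasing. We call $\pi$ *symmetric* if $\pi_i=\pi_{n-i}$ for all $i$.

**Theorem 6.1.** *Let $\pi$ be log-concave, $K\in\mathcal B$ and $t\ge0$. Then*

$$
\max_i\,d(\delta_iK_\pi^t)\le\max_i\,d(\delta_iK^t)
$$

*in each of the following cases:*

(a) *$d$ is separation, $L^2$-distance or $L^\infty$-distance from $\pi$;*

(b) *$\pi$ is monotone or symmetric, and $d$ is any divergence $d_\phi$ or any distance in Example 3.4.*

By Theorem 4.1 and Remark 4.4(a), it suffices to show that the maximum on the left is attained at $0$ or $n$. This does not follow from monotonicity of the kernel alone; see [5, Example 4.3]. We use a local identity for the symmetric function

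$$
\kappa_t(i,j):=K_\pi^t(i,j)/\pi_j=\langle K_\pi^te_i,e_j\rangle,\qquad e_i:=\mathbf 1_{\{i\}}/\pi_i .
$$

**Lemma 6.2.** *Let $i,j\in\mathcal E$ with $i+j+t$ even. There are numbers $\alpha\in\mathbb R$ and $\beta\ge0$ such that*

$$
\begin{pmatrix}\kappa_t(i,j)&\kappa_t(i,j+1)\\ \kappa_t(i+1,j)&\kappa_t(i+1,j+1)\end{pmatrix}
=\alpha\begin{pmatrix}1&1\\1&1\end{pmatrix}
+\beta\begin{pmatrix}\dfrac1{\pi_i\pi_j}&\dfrac{-1}{\pi_i\pi_{j+1}}\\[3mm] \dfrac{-1}{\pi_{i+1}\pi_j}&\dfrac1{\pi_{i+1}\pi_{j+1}}\end{pmatrix}.
\tag{6.1}
$$

*Proof.* Put $g_i:=\mathbf 1_{\{i,i+1\}}/(\pi_i+\pi_{i+1})$ and $\psi_i:=c_i(e_i-e_{i+1})$. Then

$$
e_i=g_i+\psi_i/\pi_i,\qquad e_{i+1}=g_i-\psi_i/\pi_{i+1},\qquad\langle u,\psi_j\rangle=b_u(j).
$$

The vector $b_{g_i}$ is supported on $\{i-1,i+1\}$, and $C^t(i\pm1,j)=0$ by parity. So Lemma 2.3 gives

$$
\langle K_\pi^tg_i,\psi_j\rangle=(b_{g_i}C^t)(j)=0 .
$$

Exchanging $i$ and $j$ and using self-adjointness gives $\langle K_\pi^t\psi_i,g_j\rangle=0$. Therefore (6.1) holds with $\alpha=\langle K_\pi^tg_i,g_j\rangle$ and $\beta=\langle K_\pi^t\psi_i,\psi_j\rangle$.

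Finally, $b_{\psi_i}$ is supported on $\{i-1,i,i+1\}$. The same parity argument gives $\beta=\langle\psi_i,\psi_i\rangle\,C^t(i,j)\ge0$. ∎

We refer to (6.1) as *block $(i,j)$*. When $i\le j$, log-concavity gives

$$
\pi_i\pi_{j+1}\le\pi_{i+1}\pi_j .
\tag{6.2}
$$

*Proof of Theorem 6.1(a).* We show that the minimum and the maximum of $\kappa_t$ are attained on the boundary of the square $\mathcal X^2$. By symmetry of $\kappa_t$, they are then attained in row $0$ or row $n$.

For the minimum, let $0<i\le j<n$. If $i+j+t$ is even, block $(i,j)$ gives $\kappa_t(i,j)\ge\kappa_t(i,j+1)$. If it is odd, block $(i-1,j)$ and (6.2) give $\kappa_t(i,j)\ge\kappa_t(i-1,j+1)$. Each of these moves increases $j-i$, so repeating them leads to the boundary.

For the maximum, let $(i,j)$ be an interior point. If $i+j+t$ is odd, block $(i-1,j)$ gives $\kappa_t(i,j)\le\kappa_t(i-1,j)$. So we need only consider the diagonals on which $i+j+t$ is even. Along such a diagonal,

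$$
\kappa_t(i+1,j+1)-\kappa_t(i,j)=\frac{\beta}{\pi_i\pi_j}\left(\frac1{\theta_i\theta_j}-1\right),
$$

where $\beta\ge0$ depends on the block. The product $\theta_i\theta_j$ is nonincreasing along the diagonal. So the increments are first nonpositive and then nonnegative, and the largest value occurs at one of the two ends.

This settles separation and $L^\infty$. The squared $L^2$-distance from state $i$ at time $t$ is $\kappa_{2t}(i,i)-1$. By Lemma 4.2 and its mirror image, rows $0$ and $n$ of $\kappa_{2t}$ are largest at $(0,0)$ and $(n,n)$, respectively. So the statement about the maximum, applied at time $2t$, settles $L^2$. ∎

For part (b) we use a maximum principle. The idea is borrowed from the wave-equation approach to the Achour–Trimèche theorem on the hypergroup property; see Bakry and Huet [1] and, for birth-and-death chains, Miclo [11]. Here it has to be applied to even and odd times separately.

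Fix $t$, and let $\mathcal V$ be the linear span of the constant function $1$ on $\mathcal X^2$ and the functions $\kappa_s$ with $s\equiv t$.

**Lemma 6.3.** *Let $\pi$ be log-concave and either nondecreasing or symmetric. If $\kappa\in\mathcal V$, then every value of $\kappa$ lies in the interval*

$$
J:=\Bigl[\min_j\kappa(0,j),\ \max_j\kappa(0,j)\Bigr].
$$

*Proof.* By linearity, $\kappa$ is symmetric and has the form (6.1) on every block with $i+j+t$ even, although $\beta$ may now have either sign. If $i\le j$ and $\theta_i\theta_j\ge1$, then by (6.2)

$$
\frac{-1}{\pi_i\pi_{j+1}}\le\frac{-1}{\pi_{i+1}\pi_j}\le\frac1{\pi_{i+1}\pi_{j+1}}\le\frac1{\pi_i\pi_j}.
$$

So in such a block, both entries of the lower row lie between the two entries of the upper row.

Suppose that $\pi$ is nondecreasing, so that $\theta_i\theta_j\ge1$ always holds. We show by induction on $i$ that $\kappa(i,l)\in J$ for all $l\ge i$. The case $i=0$ is trivial. Given $l\ge i+1$, choose $j\in\{l-1,l\}$ with $i+j+t$ even.

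If $j\le n-1$, then block $(i,j)$ and the induction hypothesis show that $\kappa(i+1,l)\in J$.

Otherwise $l=n$ and $i+n+t$ is even. Since $b_{e_n}$ is supported on edge $n-1$, Lemma 2.3 shows that $\kappa_s(n,\cdot)=K_\pi^se_n$ is constant across edge $i$ for every $s\equiv t$. Hence $\kappa(i+1,n)=\kappa(i,n)\in J$.

Suppose instead that $\pi$ is symmetric. Then also $\kappa(i,l)=\kappa(n-i,n-l)$, so it suffices to treat $i\le l\le n-i$. Again use induction on $i$. Given $i+1\le l\le n-i-1$, choose $j$ as before. Then $i\le j\le n-1-i$, so $\theta_j\ge\theta_{n-1-i}=1/\theta_i$. The upper row of block $(i,j)$ is covered by the induction hypothesis, and so $\kappa(i+1,l)\in J$. ∎

*Proof of Theorem 6.1(b).* After reversing the path if necessary, we may assume that $\pi$ is nondecreasing or symmetric. We prove that

$$
\delta_0K_\pi^t\succ_\pi\delta_iK_\pi^t\qquad\text{for every }i\in\mathcal X.
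\tag{6.3}
$$

Let $\mathcal U$ be the space of functions on $\mathcal X$ that are constant across every edge $j\not\equiv t$. Its dimension is one more than the number of edges $s\equiv t$. By Lemma 4.2, the map $\kappa\mapsto\kappa(0,\cdot)$ sends $\mathcal V$ into $\mathcal U$. By Lemma 6.3 it is injective.

This map is also onto. Indeed, for an edge $s\equiv t$, the function $\kappa_s(0,\cdot)$ is positive at $s$ and vanishes on $\{s+1,\dots,n\}$. These functions, together with the constant $1$, are linearly independent, so they span $\mathcal U$.

Fix $i$, and define a linear map $T$ on $\mathcal U$ by $T[\kappa(0,\cdot)]:=\kappa(i,\cdot)$. Then $T1=1$, and $T$ preserves nonnegativity by Lemma 6.3. It also preserves $\pi$-means, because every row of every $\kappa_s$ has mean $1$.

Now $\mathcal U$ consists of all functions that are constant on the cells of a certain partition of $\mathcal X$. So for each $j$, the value $(Tu)(j)$ is a convex combination of the values of $u$, with coefficients not depending on $u$. For $u\in\mathcal U$ and convex $\phi$, Jensen's inequality gives

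$$
\langle\phi\circ Tu,1\rangle\le\langle T(\phi\circ u),1\rangle=\langle\phi\circ u,1\rangle .
$$

Taking $u=\kappa_t(0,\cdot)$ proves (6.3). ∎

**Remark 6.4.** (a) Taking $t$th roots in the $L^2$ case of Theorem 6.1 and letting $t\to\infty$ shows that $K_\pi$ minimizes the SLEM, in agreement with [9]. In view of the matrix $I-D(I-C)$ in (2.4), this asymptotic statement is also closely related to the Forsythe–Straus theorem [7] on optimal diagonal scaling.

(b) We have not determined whether $K_\pi$ minimizes worst-case TV at every time when $\pi$ is log-concave but neither monotone nor symmetric. From either endpoint it is optimal in TV for every log-concave $\pi$, by Theorem 4.1.
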